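\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,url}

\newcommand{\bA}{\bar{A}}
\newcommand{\bB}{\bar{B}}
\newcommand{\bC}{\bar{C}}
\newcommand{\bK}{\bar{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\mI}{\mathbb{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{assume}{Assumption}
\newtheorem{prop}{Proposition}

\title{\LARGE \bf Sparsest Feedback Selection for Structurally Cyclic Systems
with a Dedicated Actuator and Sensor at Every State: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Moothedath, Chaporkar and
Belur that sparsest feedback selection takes linear time for structurally
cyclic systems with a dedicated input and output at every state. We join the
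sink components of the state digraph to its source components in an arbitrary
order, and then repair this choice by one cyclic shift. No result on
connectivity augmentation is used. For $n$ states and $e$ non-zero entries in
the state matrix, the running time is $O(n+e)$. The theorem was originally
stated with the bound $O(n)$; we show that this is impossible for dense state
matrices when reading the input is counted.
\end{abstract}

\begin{IEEEkeywords}
Linear structured systems, Structurally fixed modes, Sparsest feedback
selection, Strong connectivity augmentation.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
Each connection from a sensor to an actuator has to be built and maintained, so
it is natural to ask how few of them allow the closed-loop poles to be placed
freely. When only the zero pattern of the plant is known, the obstruction to
pole placement is a \emph{structurally fixed mode}. Pichai, Sezer and
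\v{S}iljak \cite{PSS} showed how to recognize such modes in the closed-loop
digraph, which makes the design question a combinatorial one.

Pequito, Kar and Aguiar \cite{PKA} design the input, output and feedback
patterns together, while Carvalho et al.\ \cite{Car} study the choice of the
feedback pattern alone. Moothedath, Chaporkar and Belur \cite[Theorem~1]{MCB}
showed that a sparsest feedback pattern can be found in linear time if the
system is structurally cyclic, every state has its own input and output, and
any output may be fed to any input. Their proof is a reduction to strong
connectivity augmentation. The construction of the solution is left to the
algorithm of Eswaran and Tarjan \cite{ET}, as corrected by Raghavan \cite{Rag}.

Here we prove the theorem directly, under the same assumptions. The only
outside results used are the criterion of \cite{PSS} and the fact that strongly
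connected components can be computed in linear time \cite{Tar}. The algorithm
consists of two such computations and a cyclic shift.

One point in the statement needs correction. The bound in \cite{MCB} reads
$O(n)$, where $n$ is the number of states, but the augmentation algorithm
invoked there takes time $O(n+e)$, where $e$ is the number of non-zero entries
of the state matrix. We prove the bound $O(n+e)$, which is $O(n)$ when
$e=O(n)$. We also prove that on some dense systems every algorithm must read
$\Omega(n^2)$ entries of the input.

Section~\ref{sec:prob} sets up the problem. Section~\ref{sec:earlier} compares
our argument with the earlier ones and says which ideas come from them.
Section~\ref{sec:alg} contains the algorithm and its proof, and
Section~\ref{sec:conclu} concludes.

\section{Problem Formulation and Preliminaries}\label{sec:prob}
We use the setting and notation of \cite{MCB}.

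\subsection{Problem Formulation}
A \emph{structured system} is a triple of patterns
$\bA\in\{0,\star\}^{n\times n}$, $\bB\in\{0,\star\}^{n\times m}$ and
$\bC\in\{0,\star\}^{p\times n}$, with $n\geq1$. A \emph{realization} of a
pattern is a real matrix that vanishes wherever the pattern does. Realizations
$A,B,C$ define the plant $\dot x=Ax+Bu$, $y=Cx$. In a feedback pattern
$\bK\in\{0,\star\}^{m\times p}$, the entry $\bK_{ij}=\star$ makes output $j$
available to input $i$.

\begin{defn}
The closed-loop system $(\bA,\bB,\bC,\bK)$ has no structurally fixed modes
(SFMs) if, for some realizations $A,B,C$, no complex number is an eigenvalue of
$A+BKC$ for all realizations $K$ of $\bK$.
\end{defn}

Write $\K_s$ for the set of patterns $\bK$ with this property, and $\|\bK\|_0$
for the number of $\star$ entries of $\bK$.

\begin{prob}[Sparsest feedback selection]\label{prob:one}
For given $(\bA,\bB,\bC)$, find $\bK\in\K_s$ with $\|\bK\|_0$ as small as
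possible.
\end{prob}

\subsection{Preliminaries}
The \emph{state digraph} $\D$ has vertices $x_1,\dots,x_n$ and an edge
$(x_j,x_i)$, with tail $x_j$ and head $x_i$, for each $\bA_{ij}=\star$. It has
$e=\|\bA\|_0$ edges. Unless stated otherwise, $\bA$ is given by the adjacency
lists of $\D$, and $\bK$ is returned as the list of its $\star$ entries. The
\emph{closed-loop digraph} has the further vertices $u_1,\dots,u_m$ and
$y_1,\dots,y_p$. Its further edges are $(u_j,x_i)$ for $\bB_{ij}=\star$,
$(x_j,y_i)$ for $\bC_{ij}=\star$, and the \emph{feedback edges} $(y_j,u_i)$ for
$\bK_{ij}=\star$.

A \emph{strongly connected component} (SCC) is a maximal set of vertices that
all reach one another. It \emph{contains} an edge if it contains both ends. It
is a \emph{source} SCC if no edge enters it from outside, and a \emph{sink} SCC
if no edge leaves it; it may be both. Since contracting the SCCs leaves no
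cycle between them, every vertex is reachable from a source SCC and reaches a
sink SCC. The SCCs of a digraph $(V,E)$ can be computed in time $O(|V|+|E|)$
\cite{Tar}.

\begin{prop}[\cite{PSS}, Theorem 4]\label{prop:SFM}
A pattern $\bK$ belongs to $\K_s$ exactly when, in the closed-loop digraph,

\noindent a) the SCC of every state contains a feedback edge, and

\noindent b) some family of vertex-disjoint cycles covers all the states.
\end{prop}

\begin{defn}
A system is structurally cyclic if some family of vertex-disjoint cycles of
$\D$ covers all the states. Equivalently, the bipartite graph of $\bA$ has a
perfect matching.
\end{defn}

\begin{assume}\label{asm}
The system is structurally cyclic, and $\bB=\bC=\mI_n$, the diagonal pattern.
\end{assume}

Under Assumption~\ref{asm}, condition b) holds for every $\bK$. Moreover, a
closed walk can use the feedback edge $(y_j,u_i)$ only within the segment
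$x_j\to y_j\to u_i\to x_i$. We abbreviate this segment to a single edge
$(x_j,x_i)$, called a \emph{link}. A link may be a loop, and may be parallel to
an edge of $\D$. A pattern $\bK$ is thus the same thing as a set $F$ of
$\|\bK\|_0$ links, and we write $\D+F$ for $\D$ with these links added. A
vertex and an edge belong to the same SCC exactly when a closed walk passes
through both, so Proposition~\ref{prop:SFM} becomes
\begin{equation}\label{eq:feas}
\bK\in\K_s \iff \text{every SCC of } \D+F \text{ contains a link.}
\end{equation}

Throughout, $s$ and $t$ are the numbers of source and sink SCCs of $\D$, and
$k=\max\{s,t\}$. Note that $1\leq k\leq n$.

\section{Strong Connectivity Augmentation and the Sparsest Feedback Selection
Problem}\label{sec:earlier}
This section describes the earlier arguments. None of them is used in our
proof.

\begin{prob}[Strong connectivity augmentation \cite{ET}]\label{prob:two}
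Make a given digraph strongly connected by adding as few edges as possible.
\end{prob}

The proof in \cite{MCB} has two layers. The first shows, by merging SCCs two at
a time, that some optimal solution of Problem~\ref{prob:one} puts all the
states in one SCC. This reduces Problem~\ref{prob:one} to
Problem~\ref{prob:two}, with a separate case for strongly connected $\D$.

The second layer is the solution of Problem~\ref{prob:two} in \cite{ET,Rag},
which remains the standard linear-time method \cite[Section~1.2]{KK}. After
contracting the SCCs, it pairs some of the sources with distinct sinks so that
\begin{itemize}
\item each paired source reaches its partner,
\item every source reaches a paired sink, and
\item every sink is reachable from a paired source.
\end{itemize}
It then joins the pairs in a ring and attaches the remaining sources and sinks.
Finding such a pairing in linear time takes a special graph search with its own
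correctness proof, and this is the part of \cite{ET} that had to be repaired in
\cite{Rag}. Streamlined accounts such as \cite{USACO} keep this search. Another
approach adds edges successively, each chosen to lower $\max\{s,t\}$; see, for
example, \cite{RPP}. It needs updated reachability information in each round,
and does not by itself give linear time.

Our proof needs neither the reduction nor a special pairing. It rests on the
following observation. If sinks are joined to sources \emph{arbitrarily}, with
none left out, then \eqref{eq:feas} may fail, but it cannot fail at a source or
sink SCC of the new digraph. Putting a single cycle through those SCCs then
takes care of all the others.

The operation that produces this cycle is not new. Exchanging the heads of two
feedback edges to merge two SCCs is the idea of \cite[Lemma~1]{MCB}, and
splicing disjoint cycles in this way is familiar as subtour patching for the
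travelling salesman problem \cite{GG,Karp}. The value $\max\{s,t\}$, its lower
bound, and the use of one central cycle go back to \cite{ET}. In \cite{MCB} the
exchange is applied to a solution already known to be optimal. To our
knowledge, what is new here is that, applied all at once to an arbitrary and
possibly infeasible pairing, it \emph{constructs} an optimal solution.

\section{Linear Complexity Algorithm for Solving
Problem~\ref{prob:one}}\label{sec:alg}
We first describe the effect of a cyclic shift. Loops and parallel edges are
allowed.

\begin{lem}\label{lem:shift}
Let the edges $(b_1,a_1),\dots,(b_r,a_r)$ of a digraph $\Hh$ be contained in
$r\geq1$ distinct SCCs, which include all the source and sink SCCs. Replace
these edges by $(b_1,a_2),\dots,(b_{r-1},a_r),(b_r,a_1)$. Then the resulting
digraph $\Hh'$ is strongly connected.
\end{lem}

\begin{proof}
Let $P_i$ be a shortest path from $a_i$ to $b_i$ within their SCC (a single
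vertex if $a_i=b_i$). It avoids $(b_i,a_i)$ because it stops on reaching $b_i$,
and it avoids the other replaced edges because they lie in other SCCs. Hence
$P_1,\dots,P_r$ and the new edges form a cycle $Z$ of $\Hh'$:
\[
a_1\rightsquigarrow b_1\to a_2\rightsquigarrow b_2\to\cdots\to
a_r\rightsquigarrow b_r\to a_1 .
\]
In $\Hh$, any vertex $v$ reaches a sink SCC, and therefore reaches a vertex of
$Z$. A shortest path from $v$ to $Z$ uses no replaced edge, since those edges
have both ends on $Z$. So $v$ reaches $Z$ in $\Hh'$. Symmetrically, using a
source SCC, $v$ is reachable from $Z$ in $\Hh'$.
\end{proof}

The algorithm is as follows.

\smallskip
\noindent\textbf{Step 1 (join).} Compute the SCCs of $\D$. Choose any list of
states $a_1,\dots,a_k$ that meets every source SCC, and any list
$b_1,\dots,b_k$ that meets every sink SCC, with repetitions allowed. Let $\Hh$
be $\D$ with the links $(b_1,a_1),\dots,(b_k,a_k)$ added.

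\smallskip
\noindent\textbf{Step 2 (shift).} Compute the SCCs of $\Hh$. In each SCC that
contains a link, mark one link. Shift the heads of the marked links cyclically,
as in Lemma~\ref{lem:shift}, and keep the other links. Return the resulting set
$F$ of links, that is, the pattern with $\bK_{ij}=\star$ exactly when
$(x_j,x_i)\in F$.

\begin{theorem}\label{th:main}
Under Assumption~\ref{asm}, Steps 1 and 2 solve Problem~\ref{prob:one} in time
$O(n+e)$. The minimum of $\|\bK\|_0$ is $k=\max\{s,t\}$.
\end{theorem}

\begin{proof}
\emph{Feasibility.} Every state is reachable in $\D$ from some $a_i$, and so is
reachable in $\Hh$ from both ends of the link $(b_i,a_i)$. A source SCC
contains every vertex from which it can be reached. Hence every source SCC of
$\Hh$ contains a link. Symmetrically, every state reaches both ends of some
link, so every sink SCC of $\Hh$ contains a link. Lemma~\ref{lem:shift}
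therefore applies to the marked links, and $\D+F$ is strongly connected. As
$1\leq|F|\leq k$, \eqref{eq:feas} gives $\bK\in\K_s$ with $\|\bK\|_0\leq k$.

\emph{Optimality.} If a set $F'$ has fewer than $s$ links, some source SCC of
$\D$ contains the head of none of them. It is then an SCC of $\D+F'$ without a
link, and \eqref{eq:feas} fails. The same argument with tails and sink SCCs
excludes fewer than $t$ links.

\emph{Complexity.} We compute SCCs twice, in digraphs with $n$ vertices and at
most $e+n$ edges. One pass over the edges of $\D$ identifies its source and
sink SCCs. Choosing, marking and shifting the links takes time $O(n)$.
\end{proof}

As an illustration, take the system of \cite[Fig.~1(d)]{MCB}. It has a loop at
each of its seven states, and the edges
\[
x_1\to x_2\to x_3,\quad x_2\to x_4\to x_7,\quad x_5\to x_6\to x_7 .
\]
Step~1 may choose the links $(x_3,x_1)$ and $(x_7,x_5)$. The SCCs of $\Hh$ are
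then $\{x_1,x_2,x_3\}$, $\{x_4\}$ and $\{x_5,x_6,x_7\}$. The middle one has no
link, so this choice leaves an SFM. Step~2 changes the links to $(x_3,x_5)$ and
$(x_7,x_1)$, giving the optimal pattern $\bK_{53}=\bK_{17}=\star$.

The proof that $\D+F$ is strongly connected is valid for every digraph $\D$. If
$\D$ is not strongly connected, any solution of Problem~\ref{prob:two} needs an
edge into each source SCC and an edge out of each sink SCC. In that case Steps
1 and 2 also solve Problem~\ref{prob:two}, so the augmentation theorem of
\cite{ET,Rag} follows from the same argument.

It remains to justify writing $O(n+e)$ where \cite{MCB} has $O(n)$. The
following result plays no part in the proof of Theorem~\ref{th:main}.

\begin{prop}\label{prop:lower}
Let $n=2h$ with $h\geq2$, and let $\bA$ be given as a matrix or by adjacency
lists. There is a system on which every deterministic algorithm that solves
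Problem~\ref{prob:one} under Assumption~\ref{asm} reads at least $h(h-1)$ input
entries. A randomized algorithm that is correct with probability at least $2/3$
on every such input reads at least $h(h-1)/3$ entries in expectation.
\end{prop}

\begin{proof}
Let $\D$ consist of two complete digraphs with loops, one on the odd-numbered
states and one on the even-numbered states. Its optimum is $2$. For an ordered
pair $i\neq j$ in $\{1,\dots,h\}$, exchange the heads of $(x_{2i-1},x_{2j-1})$
and $(x_{2i},x_{2j})$. The loops remain, so Assumption~\ref{asm} still holds.
By Lemma~\ref{lem:shift} the new digraph is strongly connected, so its optimum
is $1$.

Each of these $h(h-1)$ exchanges alters four matrix entries, or two list
entries, and different exchanges alter disjoint sets of entries. A run on $\D$
that reads no entry of one such set returns the same answer on the altered
input, and that answer cannot be optimal for both. A deterministic algorithm
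must therefore read an entry of every set. A randomized one must do so, for
each set, with probability at least $1/3$, since with the same random choices
it is correct on both inputs with at least that probability.
\end{proof}

Step~2 relies on being free to feed any output to any input at the same cost.
As in \cite{MCB}, forbidden links and unequal costs are not covered.

\section{Conclusion}\label{sec:conclu}
For a structurally cyclic system with a dedicated input and output at every
state, an arbitrary joining of sink SCCs to source SCCs by $\max\{s,t\}$ links,
with none left out, is one cyclic shift away from a sparsest feedback pattern
without SFMs. This proves the theorem of \cite{MCB}, with its running time
corrected to $O(n+e)$, and yields the Eswaran--Tarjan augmentation theorem as a
by-product.

\end{document}
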